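# On the memory of combinatorial filters for anonymous agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking $k$ indistinguishable agents among $m$ regions, from a known start, is naturally described by a nondeterministic filter with $n=\binom{m+k-1}{k}$ states. The power set construction spends $n$ bits to determinize it. We show when this cost can be avoided. Fix a finite kit of sensors, each specified by the changes in occupancy that may lie behind one of its readings. If these sets are M-convex at a common scale, as they are for beams that cannot sense direction, then $O(mk\log m)$ bits and polynomial time per reading suffice to track the information state exactly. For kits containing a beam and some ambiguous sensor, we prove a dichotomy. When sensors may join arbitrary regions and $k\le m$ is large enough, a minimal deterministic filter needs, in the worst case, $\Theta(mk\log m)$ bits if the convexity condition holds and $n^{\Theta(1)}$ bits if it fails.

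## I. Introduction

The size of the smallest filter for a task measures what a robot must remember in order to perform it. The standard example is due to Tovar et al. [1]. Two agents wander in a ring that beams cut into three sectors. A beam reports that it was crossed, but not by whom or in which direction. Four states turn out to suffice for deciding whether the agents are together.

That example led to the study of filter minimization, which is NP-hard for deterministic inputs [2]. Zhang and Shell [3] observed that such scenarios are first transcribed as *nondeterministic* filters. They proved that minimization is then PSPACE-hard (see also [4]), and constructed filters whose deterministic minimizers are superpolynomially larger. They also asked whether the large deterministic filters that come from small nondeterministic ones have some special, low-density structure.

We answer that question for the family of problems behind the example, with many agents, many regions, and any fixed kit of sensors that includes a beam. The answer depends on an exchange axiom from matroid theory. If the kit satisfies it, an arbitrarily long history can be rewritten as one of length $O(mk)$ with no loss of information, and the resulting memory bound is optimal in the worst case for large $k\le m$. If the kit violates it, even deciding whether one zone is occupied can require $2^{n^{\Omega(1)}}$ states. For $k=m$, this is the difference between $\Theta(m^2\log m)$ bits and $2^{\Theta(m)}$ bits.

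The closest earlier work treats particular sensors. Yu and LaValle [5] use network flows to track targets in shadows that split and merge, and Erickson et al. [6] count bodies with directional beams. Our worlds are also labeled Petri nets. For these, Giua et al. [7] describe the consistent markings by a system of fixed size when the ambiguous transitions are contact-free, a condition that undirected beams violate. Algebraic methods give randomized sketches of polynomial size for flow networks [8], [9]. The compression here is deterministic, is tight, and needs no representation by flows or matrices. Our exponential lower bound is related in spirit to Feder's theorem [10] that Boolean constraints violating an exchange axiom can simulate fan-out.

## II. The value of structure in determinization

Consider undirected beams alone. A crossing flips the parity of the population on both sides of the beam, whichever way the agent went. So the filter always knows which regions hold an odd number of agents. Set aside one agent in each of these, and group the others into pairs. Only the positions of the pairs are uncertain.

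Checking the possible parities shows that a crossing between $u$ and $v$ acts on pairs by a single rule:

> Add a pair to each of $u,v$ that was odd. Then remove one pair, from $u$ or from $v$. $\quad(*)$

A history is thus a list of supplies and demands, and an explanation of it matches each demand to an earlier supply. The list grows forever. We will show, however, that if the supplies of some region cannot all be left unmatched, then one of them can be cancelled against a particular demand *without losing any possible configuration*. Afterwards, no region has more than $k$ supplies.

This structure is fragile. Add a directed beam that sometimes gives false alarms, so that one sensor is uncertain about pairs and another about single agents. Each of the two is harmless alone. Together, as we will see, they can write an arbitrary truth table into the information state.

## III. Filters for anonymous agents

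We use the model of [3].

**Definition 1 (filter).** A *filter* is a finite directed graph with initial states, observations on its edges, and a nonempty set of colors on each state. The *information state* of a string is the set of states it reaches. The string *crashes* if this set is empty, and its *outputs* are the colors of the states in the set. A filter $\mathscr F'$ *output simulates* $\mathscr F$ if each string that does not crash on $\mathscr F$ does not crash on $\mathscr F'$, and has on $\mathscr F'$ only outputs that it has on $\mathscr F$. A *deterministic minimizer* is a smallest such $\mathscr F'$ with one initial state and at most one successor for each state and observation.

Write $\mathbb N=\{0,1,\dots\}$ and $e_v$ for a unit vector. Sums of sets are Minkowski sums.

**Definition 2 (sensors and worlds).** A *sensor* is a finite nonempty set $D$ of integer vectors with coordinate sum zero. Its coordinates are its *ports*. Any map $\varphi$ from ports to regions, injective or not, gives a *reading* $\{\sum_i d_i e_{\varphi(i)}:d\in D\}$. A *kit* $\Gamma$ is a finite set of sensors. It is *ambiguous* if some sensor has at least two elements.

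A *configuration* is a vector in $\mathbb N^m$ with sum $k$. A *$\Gamma$-world* consists of an initial configuration, a set of readings from $\Gamma$, and a coloring of the configurations. Its filter has the $n=\binom{m+k-1}{k}$ configurations as states and the readings as observations. A reading $D$ leads from $x$ to every configuration in $x+D$.

A reading therefore updates the information state by
$$X\mapsto (X+D)\cap\mathbb N^m .$$
The *directed beam* is $\{e_2-e_1\}$ and the *undirected beam* is $\{\pm(e_2-e_1)\}$. A kit *contains a beam* if it contains one of these two.

> **Problem: memory of a kit.** Determine $\mu_\Gamma(m,k)$, the maximum, over $\Gamma$-worlds with $m$ regions and $k$ agents, of the base-two logarithm of the number of states in a deterministic minimizer.

The power set construction gives $\mu_\Gamma\le n$. Throughout, $\Gamma$ is fixed and constants may depend on it. Our lower bounds use only *zone tasks*, in which there are two colors, indicating whether a fixed set $Z$ of regions is occupied.

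## IV. Background and preliminaries

**Definition 3 (M-convex set).** A finite nonempty set $D$ of integer vectors with a common coordinate sum is *M-convex* if, whenever $p,q\in D$ and $p_i>q_i$, there is a $j$ with $p_j<q_j$ such that
$$p-e_i+e_j\in D\quad\text{and}\quad q+e_i-e_j\in D .$$

We need the following known facts.

**Lemma 4 ([11, Chs. 4 and 6]).**

1. Requiring only $p-e_i+e_j\in D$ in Definition 3 defines the same class.
2. M-convexity is preserved by translation, negation, Minkowski sum, nonempty intersection with an integer box, and replacing a group of coordinates by their sum.
3. Let $B\subseteq\mathbb N^m$ be M-convex, and label some objects by regions. The sets of objects whose vector of label counts is at most some member of $B$ are the independent sets of a matroid.

**Lemma 5 ([12]).** A largest common independent set of two matroids can be found in polynomial time, given independence tests.

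Call strings $s,s'$ *incompatible* if, for some $w$, neither $sw$ nor $s'w$ crashes and their sets of outputs are disjoint. The next fact is immediate from Definition 1.

**Lemma 6.** Incompatible strings reach different states of a deterministic minimizer.

## V. The memory required by a kit

**Definition 7 (convex kit).** The *grain* $g$ of an ambiguous kit is the greatest common divisor of all coordinates of the differences $d-d'$, where $d,d'$ belong to the same sensor. For other kits, put $g=1$. A *token* is a group of $g$ agents. For each sensor $D$, fix $d^0\in D$ and put $\widehat D=(D-d^0)/g$. The kit is *convex* if every $\widehat D$ is M-convex.

### A. Convex kits have small filters

**Definition 8 (ledger).** A *ledger* is a sequence of entries of two kinds, acting on subsets of $\mathbb N^m$.

- A *supply* of region $v$ maps $Y$ to $Y+e_v$.
- A *demand* is an M-convex set $B\subseteq\mathbb N^m$. It maps $Y$ to $(Y-B)\cap\mathbb N^m$.

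The *value* of the ledger is the result of applying its entries, in order, to $\{0\}$.

**Lemma 9.** For a convex kit, every information state has the form $\rho+gY$, where $\rho\in\{0,\dots,g-1\}^m$ and $Y$ is the value of a ledger. A reading updates $\rho$ and appends $O(1)$ supplies and one demand. That demand involves $O(1)$ regions and has entries of size $O(1)$.

*Proof.* The initial configuration needs only supplies. All members $d$ of a reading $D$ are congruent modulo $g$, so the new residue $\rho'=(\rho+d)\bmod g$ does not depend on $d$. The set $D'=(D+\rho-\rho')/g$ is M-convex by Lemma 4. Since $\rho'+gy\ge0$ exactly when $y\geq 0$, the new value is $(Y+D')\cap\mathbb N^m$.

Let $w$ be the coordinatewise maximum of $D'\cup\{0\}$. Append $w(v)$ supplies of each $v$, followed by the demand $w-D'$. ∎

Suppose a ledger has demands $B_1,\dots,B_T$, and let $\sigma_t(u)$ count the supplies of $u$ that precede $B_t$. A *run* is a choice of vectors $b_t\in B_t$ such that
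$$b_1(u)+\dots+b_t(u)\le\sigma_t(u)\qquad\text{for all }t,u. \tag{1}$$
Its *outcome* is the total supply minus $\sum_t b_t$. The value of the ledger is the set of outcomes.

**Lemma 10 (cancellation).** Suppose a ledger has a run, and every run takes something from region $v$. Let $t$ be least such that no run has $b_1(v)=\dots=b_t(v)=0$. Delete the last supply of $v$ preceding $B_t$, and replace $B_t$ by $(B_t-e_v)\cap\mathbb N^m$. The result is a ledger with the same value.

*Proof.* We first show that every outcome is attained by a run with $b_t(v)\ge1$.

Form a space with one coordinate for each region $u\ne v$ and one for each time $1,\dots,T$. Embed $B_s$ in it by moving its $v$-coordinate to coordinate $s$. Put $K_0=\{0\}$ and
$$K_s=(K_{s-1}+B_s)\cap\{z: z(u)\le\sigma_s(u)\text{ for all regions }u\ne v\}.$$
These sets are nonempty because a run exists, so $K=K_T$ is M-convex by Lemma 4. A point $z\in K$ comes from a run exactly when
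$$z(1)+\dots+z(s)\le\sigma_s(v)\qquad\text{for all }s. \tag{2}$$
The outcome depends only on the region coordinates of $z$ and the sum of its time coordinates.

Among the points of $K$ satisfying (2), choose $z^*$ with $(z^*(1),\dots,z^*(T))$ lexicographically least. Its first nonzero time coordinate is $t$. Let $z\in K$ satisfy (2) and have $z(t)=0$. By Definition 3, there is a coordinate $j\neq t$ with
$$z^*-e_t+e_j\in K\quad\text{and}\quad z+e_t-e_j\in K .$$
If $j$ were a region or a time after $t$, the first point would satisfy (2) and contradict the choice of $z^*$. Hence $j$ is a time before $t$. The second point then satisfies (2), has the same outcome as $z$, and takes from $v$ at time $t$.

It remains to compare the two ledgers. The supply to be deleted exists because $z^*(t)>0$. The new demand is nonempty for the same reason, and is therefore M-convex. Take a run with $b_t(v)\ge1$ and subtract $e_v$ from $b_t$.

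- From time $t$ on, both sides of (1) for $v$ drop by one.
- Before the deleted supply, nothing changes.
- At the times in between, the new bound is $\sigma_t(v)-1$, which already held because $b_t(v)\ge1$.

This gives a run of the new ledger with the same outcome. Conversely, adding $e_v$ to $b_t$ turns any new run into an old one with the same outcome. ∎

**Theorem 11.** Let $\Gamma$ be convex, $m\ge2$ and $k\geq1$. In every $\Gamma$-world, the exact information state can be maintained deterministically in $O(mk\log m)$ bits between readings. Processing a reading, testing whether a configuration is possible, and producing a possible configuration each take time polynomial in $m$ and $k$. In particular, $\mu_\Gamma(m,k)=O(mk\log m)$.

*Proof.* Store $\rho$ and a ledger. After each reading that does not crash, apply Lemma 10 for as long as possible, and erase demands equal to $\{0\}$. This terminates because each application deletes a supply.

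At the end, each region has a run that takes nothing from it, so it has at most $k$ supplies. Each remaining demand consumes at least one supply. The ledger therefore has at most $2mk$ entries. Cancellation preserves the bounds on demands in Lemma 9, so each entry takes $O(\log m)$ bits.

To find runs, consider the pairs consisting of a demand and an earlier supply. One matroid allows each supply to be used at most once. A second allows each demand $B_t$ to use supplies whose region counts are at most some member of $B_t$ (Lemma 4). A run exists exactly when some common independent set meets every demand in full, which Lemma 5 decides. Deleting pairs imposes conditions $b_s(v)=0$, so the same test detects whether Lemma 10 applies and finds $t$.

Any run gives a possible configuration. To test a configuration $\rho+gy$, append the demand $\{y\}$ and look for a run. Finally, giving each stored state a color of one of its possible configurations yields an output simulating filter. ∎

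### B. The bound is tight

Our lower bounds set aside a *depot* of regions, each holding at most one agent. The string read so far will always determine which of these are full, and we omit their coordinates. Agents that are not needed stay in a region that no reading touches.

To *withdraw* an agent from $v$, read a beam from $v$ to an empty depot region. With either kind of beam, this subtracts $e_v$ and discards the configurations in which $v$ was empty. With a directed beam we can also *deposit* an agent, which adds $e_v$.

**Lemma 12.** Given deposits and a large enough depot, for any readings $D_1,\dots,D_t$ and integer vector $w$, some string has the effect
$$X\mapsto(X+D_1+\dots+D_t+w)\cap\mathbb N^m .$$
The number of agents it borrows does not depend on $X$.

*Proof.* Deposit a nonnegative vector $b\ge w$, large enough that no choice in the $t$ readings is blocked. Make the readings, then withdraw $b-w$. ∎

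We need an operation $\mathrm{offer}(u,v)$ that moves between $0$ and $h$ agents from $u$ to $v$, for a constant $h\ge1$. Moving none must always be possible, and moving $h$ must be possible whenever $u$ has that many. An ambiguous kit that contains a beam provides this in one of two ways.

- *With a directed beam.* Take a sensor with two elements that differ at some port. Put that port in $v$ and all others in $u$. Shift by Lemma 12 so that the least amount moved is $0$.
- *With an undirected beam.* Take $h=2$ and ignore one agent in each odd region. If $v$ is odd and $u$ is even, then by $(*)$ a crossing between them is $\mathrm{offer}(u,v)$. It leaves $u$ odd and $v$ even.

**Construction 13.** A zone has regions $o_1,\dots,o_r$, each starting with $2h$ agents, and two equally large sets $A,B$ of empty regions. Given a sequence $\pi=(\pi_1,\dots,\pi_r)$ of bijections $B\to A$, play $r$ rounds. In round $i$, take each $b\in B$ in turn, let $a=\pi_i(b)$, and perform
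$$\mathrm{offer}(b,o_i),\quad \mathrm{offer}(a,b),\quad \mathrm{offer}(o_i,a).$$
In the undirected case, each $o_i$ starts with one extra agent, which is withdrawn after the last round. The three offers pass the odd parity from $o_i$ to $b$, to $a$, and back to $o_i$, so each is available when needed.

For $1\le j<r$, $a\in A$ and $b\in B$, the *probe* $(j,a,b)$ withdraws:

- $2h$ agents from each $o_i$ with $i<j$;
- $(r-j+1)h$ agents from $a$;
- for each $i$ with $j<i\le r$, a further $h$ agents, taken from $b$ if $i<r$ and $\pi_{i+1}(b)\ne a$, and from $o_i$ otherwise.

The probe depends on $\pi$ only through the rounds after $j+1$. It leaves exactly $h$ agents in the zone.

**Lemma 14.** The probe does not crash. If $\pi_{j+1}(b)\ne a$, the remaining $h$ agents may all be in $b$. If $\pi_{j+1}(b)=a$, then $b$ is certainly empty.

*Proof.* For each $i\ge j$, send $h$ agents from $o_i$ to $a$ in round $i$. If $i<r$ and $\pi_{i+1}(b)\ne a$, send the other $h$ to $\pi_{i+1}(b)$ in round $i$, and on to $b$ in round $i+1$. Move nobody else. This proves the first two claims.

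For the last claim, consider any motion that survives the probe. Since $o_i$ takes part only in round $i$, every $o_i$ must hold $2h$ agents when round $j$ begins. So $A\cup B$ is empty at that time. Afterwards, agents enter $\{a,b\}$ only through the $r-j+1$ offers into $a$, and through the offers into $b$ from regions other than $a$.

The offer into $b$ in round $j$ carries nobody, because its source is still empty. The one in round $j+1$ comes from $a$. The later ones that do not come from $a$ correspond one-to-one with the probe's withdrawals from $b$. Hence the probe empties $\{a,b\}$. ∎

**Theorem 15.** If $\Gamma$ is ambiguous and contains a beam, there is a $k_0$ such that $\mu_\Gamma(m,k)=\Omega(mk\log m)$ for $k_0\le k\le m$, even for zone tasks.

*Proof.* Take two copies $Z,Z'$ of the zone, and color by whether $Z$ is occupied. The string for $\pi$ plays Construction 13 with $\pi$ in both copies. We show that distinct sequences $\pi,\pi'$ with $\pi_1=\pi_1'$ give incompatible strings.

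Let $j+1$ be the last round in which they differ. Choose $b$ with $\pi_{j+1}(b)\ne\pi'_{j+1}(b)$, and write $b'$ for its copy in $Z'$. Continue with the probe $(j,\pi_{j+1}(b),b)$ in $Z$ and the probe $(j,\pi'_{j+1}(b),b)$ in $Z'$. This continuation is the same for both sequences. By Lemma 14, after $\pi$ the region $b$ is empty and $b'$ may hold $h$ agents. After $\pi'$ the roles are reversed.

Now remove $h$ agents from $\{b,b'\}$. In the directed case, perform $\mathrm{offer}(b,b')$ and withdraw $h$ from $b'$. In the undirected case, read a crossing between $b$ and $b'$ and withdraw one agent from each. Neither string crashes. After $\pi$ the zone $Z$ is certainly occupied, and after $\pi'$ it is certainly empty.

The construction uses $O(r)$ agents and $4|A|+O(r)$ regions, including the depot. Take $|A|=\lfloor m/8\rfloor$ and $r=\lfloor\varepsilon k\rfloor$ for a small constant $\varepsilon>0$. Lemma 6 gives at least $(|A|!)^{r-1}$ states. ∎

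### C. What if the kit is not convex?

Let $\Gamma$ contain a beam and fail to be convex. We count in tokens, and assume for now that deposits are available. Lemma 17 removes that assumption.

First we build an operation $\mathrm{mix}(u,v)$. Put port $i$ of a sensor $D$ in $v$ and its other ports in $u$. After a shift, this reading moves $s$ tokens from $u$ to $v$, where $s$ ranges over the $i$th coordinates of $\widehat D$. Exchanging $u$ and $v$ negates this set. All these sets contain $0$, and their elements together have greatest common divisor $1$. So, for any constant $L$, some finite sum of them contains every integer in $[-L,L]$. Lemma 12 turns that sum into a string. It only moves whole tokens between $u$ and $v$, and it can move any number up to $L$ in either direction. We always take $L$ large enough for the tokens involved.

An arbitrary sensor may leave tokens in places where we do not want them. Call a set $R$ of nonnegative vectors *producible* if some string, started with empty *output* and *scratch* regions, leaves whole tokens in each of them, and its outcomes with empty scratch are exactly the vectors of $R$ on the outputs.

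Products of producible sets are producible, and we may withdraw tokens from an output. We may also apply the following operations, none of which touches earlier scratch.

- *Split* an output arbitrarily in two, by mixing it with a new region.
- *Pool* two outputs into their sum, by mixing them and declaring one to be scratch.
- *Require* that some outputs sum to $c$, and discard them. To do so, pool them, withdraw $c$ tokens, and declare the region to be scratch.
- *Cap* an output $x$ at $c$. To do so, deposit $c$ tokens, split them as $y+\bar y$, and require $x+\bar y=c$. Then $y$ takes the place of $x$.

**Lemma 16.** The set $E=\{e_1+e_2,\ e_3+e_4\}$ is producible.

*Proof.* By Lemma 4(1), some $\widehat D$ has points $p,q$ and a coordinate $i$ with $p_i>q_i$, such that $p-e_i+e_j\notin\widehat D$ whenever $p_j<q_j$. Choose these with $\|p-q\|_1$ least. Let $l$ be the coordinatewise minimum of $p$ and $q$. The vectors $P=p-l$ and $Q=q-l$ have disjoint supports and the same sum $N$. We have $N\ge2$, since otherwise $q$ itself would be a valid exchange.

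By Lemma 12 and capping, the set
$$R=\{x\in\widehat D-l:\ 0\le x\le P+Q\}$$
is producible. If $x\in R$ has $x_i<P_i$, then $(p,x+l,i)$ also violates the exchange axiom. Each coordinate of $x$ lies between those of $P$ and $Q$, so minimality forces $x=Q$. Thus
$$x_i=P_i\ \text{ for all }x\in R\setminus\{Q\},\qquad Q_i=0. \tag{3}$$

*Case $P_i\ge2$.* Pool all coordinates other than $i$, and withdraw $N-P_i$ tokens from the pool. By (3), this produces $\{(P_i,0),(0,P_i)\}$. Split each coordinate into three parts. Cap two parts of each at $1$, and require the two third parts to sum to $P_i-2$. What remains is $E$.

*Case $P_i=1$.* Take four copies of $R$. In copy $c$, let $\alpha_c$ be coordinate $i$, let $\tau_c$ be the sum over the support of $Q$, and let $\beta_c$ be the sum of the remaining coordinates. Require
$$\tau_1+\tau_2=\tau_3+\tau_4=N,\qquad \beta_2+\beta_3=\beta_4+\beta_1=N-1 .$$
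There are $4N$ tokens in all, so $\sum_c\alpha_c=2$. By (3), exactly two copies equal $Q$. They cannot be cyclically adjacent, since this would make a $\tau$-sum equal to $2N$ or a $\beta$-sum equal to $0$. Both $(P,Q,P,Q)$ and $(Q,P,Q,P)$ meet the requirements. Hence $(\alpha_1,\alpha_3,\alpha_2,\alpha_4)$ ranges over exactly $E$. ∎

An *attempt* $a+b\to c+d$, on four distinct regions, either does nothing or takes a token from each of $a,b$ and gives one to each of $c,d$. A *program* is a sequence of attempts, mixes with $L=1$, and deposits and withdrawals of one token, acting on some *work* regions. A string *realizes* the program if, from any start in whole tokens with empty scratch:

1. every outcome of the program is an outcome of the string, with empty scratch;
2. on the work regions, every outcome of the string is coordinatewise at most some outcome of the program.

**Lemma 17.** With either kind of beam, every program can be realized step by step. Each step uses $O(1)$ scratch regions of its own and borrows $O(1)$ agents. It leaves whole tokens, and has the same net effect on the depot as the step it realizes.

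*Proof.* With deposits available, only attempts need an argument. Produce $E$, mix its four outputs with $a,b,c,d$ respectively, and declare those outputs to be scratch. Then withdraw a token from each of $a$ and $b$. Property 1 is clear.

All outcomes of the string producing $E$ have two tokens outside the depot. An outcome with nonempty scratch therefore has at most one token on the outputs, and so lies below a member of $E$. This gives property 2.

The steps of a program are monotone, in that extra tokens never block a choice. So realizations with disjoint scratch can be concatenated.

If the kit has only the undirected beam, replace each deposit of an agent into $v$ as follows. Lead the agent from the depot into a new, empty scratch region, and read a crossing between that region and $v$. Either $v$ gains an agent and the scratch is empty, or $v$ loses an agent and the scratch keeps two. The first alternative is the intended deposit. A motion that uses the second lies below the one that makes the same other choices with exact deposits. Both properties are therefore preserved. Tokens remain whole because $g$ divides $2$ for such a kit. ∎

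We need exponentially long programs, so scratch must be reused, yet no sensor can certify that a region is empty. The next construction gets around this by alternating between two halves of the world. Each pass survives only if the previous one lost nothing.

**Construction 18.** There are $\ell+1$ registers with values in $\{0,\dots,\lambda-1\}$, where $\lambda\geq2$. The last register is the *flag*. Each half of the world has a region, called a *rail*, for each register and value. A *codeword* places one token on one rail of each register. Each half also has scratch regions, and *control* regions $(i,\sigma)$ for $0\le i\le\ell+1$ and $\sigma\in\{0,1\}$.

A *sweep* is specified by a function $(c,\sigma)\mapsto(c',\sigma')$ for each register. It moves the codeword from the old half to the new one, using the control and scratch regions of the new half.

1. Deposit a token in control region $(0,0)$.
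2. For $i=1,\dots,\ell+1$ in order, and for each $c$ and $\sigma$, attempt
$$\mathrm{old}(i,c)+\mathrm{control}(i-1,\sigma)\ \to\ \mathrm{new}(i,c')+\mathrm{control}(i,\sigma').$$
3. Withdraw a token from control region $(\ell+1,1)$.

As a program, a sweep computes a partial function on codewords. It has no outcome from a start strictly below a codeword, since the control token cannot pass an empty register.

Say that an information state *encodes* a set $C$ of codewords in one half if it contains every member of $C$, and each of its configurations satisfies three conditions. It has $\ell+1$ tokens outside the depot, all of these lie in that half, and its rails are bounded above by a member of $C$.

**Lemma 19.** If the information state encodes $C$, then after the realization of a sweep it encodes the image of $C$ in the other half.

*Proof.* The new scratch starts empty, so Lemma 17 applies. By property 2, a configuration survives only if its rails hold a whole codeword of $C$. That accounts for all its tokens, so the rest of the old half is empty, and the sweep does not touch it. Property 2 also shows that the old rails end empty, and that the new rails are bounded by the image of the codeword. Property 1 shows that each image occurs. ∎

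**Theorem 20.** If $\Gamma$ contains a beam and is not convex, there are constants $\delta>0$ and $k_0$ such that $\mu_\Gamma(m,k)\ge n^\delta$ for $k_0\le k\le m$, even for zone tasks.

*Proof.* Deposit a token on rail $0$ of each register. In each register except the flag, mix rail $0$ with every other rail. Realizing this program in the first half encodes all codewords $(z,0)$ with $z\in\{0,\dots,\lambda-1\}^\ell$.

For each $z$ there is a sweep that sets the flag to $1$ on codewords beginning with $z$, and leaves the others unchanged. Its control keeps $\sigma=0$ while the registers agree with $z$, and otherwise takes $\sigma=1$. At the flag it writes $1$ if $\sigma=0$, copies the value if $\sigma=1$, and ends with $\sigma'=1$ in both cases. By Lemma 19, for every function $f:\{0,\dots,\lambda-1\}^\ell\to\{0,1\}$, some string $s_f$ encodes the set of all codewords $(z,f(z))$. Adding an identity sweep if necessary, we may assume it does so in the first half.

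To read $f(z)$, withdraw a token from each of the $\ell$ rails that spell $z$. One token remains outside the depot. It may be on flag rail $f(z)$, and it is not on any other flag rail. With new regions $c_0,c_1,o_0,o_1$ and new scratch, realize this program:

1. Deposit a token in $c_0$.
2. Attempt $\mathrm{flag}_0+c_0\to o_0+c_1$.
3. Attempt $\mathrm{flag}_1+c_0\to o_1+c_1$.
4. Withdraw a token from $c_1$.

The string does not crash, and it leaves $\mathrm{flag}_1$, $c_0$ and $c_1$ empty. Let the zone $Z$ consist of $o_1$ and the scratch of step 3. That step conserves the total in $Z\cup\{\mathrm{flag}_1,c_0,c_1\}$. So $Z$ ends with one token fewer than $\{\mathrm{flag}_1,c_0,c_1\}$ held just before step 3.

If $f(z)=0$, those three regions held at most one token, by property 2. If $f(z)=1$, their contents were at most one token in $\mathrm{flag}_1$ and one in $c_0$, and surviving step 4 requires both. Hence $Z$ is certainly empty in the first case and certainly occupied in the second. The $2^{\lambda^\ell}$ strings $s_f$ are therefore pairwise incompatible.

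We have used $O(\ell)$ agents and $O(\ell\lambda)$ regions. Take $\lambda=\lceil 2m/k\rceil$ and $\ell=\lfloor\varepsilon k\rfloor$ for a small constant $\varepsilon>0$. Since $n\le(2em/k)^k\le\lambda^{3k}$, Lemma 6 gives
$$\mu_\Gamma(m,k)\ge\lambda^\ell\ge n^{\varepsilon/6}. \qquad ∎$$

The classification now follows.

**Theorem 21 (dichotomy).** Let $\Gamma$ be an ambiguous kit that contains a beam. There is a $k_0$ such that, for $k_0\le k\le m$,
$$\mu_\Gamma(m,k)=\begin{cases}\Theta(mk\log m)&\text{if }\Gamma\text{ is convex},\\[2pt] \binom{m+k-1}{k}^{\Theta(1)}&\text{otherwise.}\end{cases}$$

*Proof.* Combine Theorems 11, 15 and 20 with the bound $\mu_\Gamma\le n$. ∎

The same condition governs computation when the whole history is available.

**Corollary 22.** Fix a kit that contains a beam. Given an initial configuration in unary and a string of readings, deciding whether some motion explains the string is in P if the kit is convex, and is NP-complete otherwise.

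*Proof.* The convex case follows from Theorem 11. In general, a motion is a certificate. For hardness, reduce from satisfiability, with $\lambda=2$ and one register for each variable. Encode all assignments. For each clause, run a sweep that copies the registers and switches to $\sigma=1$ on meeting a true literal. By Lemma 19, this string of polynomial length crashes exactly when the formula is unsatisfiable. ∎

## VI. A comparison between kits, and between layouts

The table applies Theorem 21 to familiar sensors. A *noisy beam* is $\{0,\,e_2-e_1\}$, a directed beam with false alarms. A *wired pair* is two beams of the same kind, on four ports, that report the same symbol.

| Kit | Grain | Convex | Bits of memory |
|---|---|---|---|
| Undirected beam | 2 | yes | $\Theta(mk\log m)$ |
| Undirected and directed beams | 2 | yes | $\Theta(mk\log m)$ |
| Directed and noisy beams | 1 | yes | $\Theta(mk\log m)$ |
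| Undirected and noisy beams | 1 | no | $n^{\Theta(1)}$ |
| A beam and a wired pair | 1 | no | $n^{\Theta(1)}$ |

The fourth row shows that convexity is a property of the kit as a whole. The fifth shows that saving an input line, by wiring two beams together, can cost exponential memory.

The lower bounds use densely connected worlds, and particular layouts can be cheaper. For the ring of Tovar et al., the factor $m$ disappears.

**Theorem 23.** Consider a ring of $m\ge3$ sectors, with a distinguishable undirected beam between each pair of neighbors and $k$ agents in a known initial configuration. At most $(k/2+1)\,m^k$ nonempty information states are reachable. Hence $O(k\log m)$ bits suffice for every coloring.

*Proof.* For an arc $I$ of sectors, possibly the whole ring, let $\Delta(I)=\{e_v:v\in I\}$. We claim that the set $Y$ of possible placements of pairs is always a sum of sets $\Delta(I)$, one for each pair. A supply in $(*)$ adds an arc of one sector. A demand on $\{u,u+1\}$ gives the union of the sums obtained by omitting one arc that meets $\{u,u+1\}$.

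Unroll those arcs to integer intervals meeting $\{u,u+1\}$. If $I\subseteq I'$, then omitting $I$ gives everything that omitting $I'$ gives. So we need only omit one of the distinct minimal intervals $I_1,\dots,I_s$, listed from left to right. We have
$$\bigcup_{j=1}^s\ \sum_{i\ne j}\Delta(I_i)=\sum_{i=1}^{s-1}\Delta(I_i\cup I_{i+1}).$$
The inclusion from left to right is clear. For the converse, take points $p_i\in I_i\cup I_{i+1}$. These unions are intervals with increasing endpoints, so we may assume the points are sorted. If $p_i\le u$ then $p_i\in I_i$, and if $p_i\ge u+1$ then $p_i\in I_{i+1}$. This uses all the intervals but one. Rolling the line back onto the ring proves the claim.

With $r$ pairs, there are at most $m^{k-2r}$ choices of odd sectors and at most $m^{2r}$ choices of arcs. Sum over $0\le r\le k/2$. ∎

## VII. Conclusion

For anonymous agents observed by a kit that contains a beam, the special structure that Zhang and Shell asked about is guaranteed exactly when the kit is convex. A deterministic filter with polynomial memory can then be run directly from the description of the sensors, without constructing the nondeterministic filter or its power set. For every other such kit, some worlds need $2^{n^{\Omega(1)}}$ states even after minimization.

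Our model assumes a known start and a reading for every movement, and its sensors cannot report that a region is empty. It remains open how the classification changes when these assumptions are relaxed, and what the tight bounds are for planar layouts.
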